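# A Short Proof of the Rank Criterion for Gaussian Granger Causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmadi, Nair and Weyer showed that two conditional Gaussian distributions coincide exactly when a certain matrix of covariances has minimal rank, and used this to infer Granger causality from quantized data. This note gives a short proof of their criterion in full generality. The rank condition is read as saying that one linear prediction error is uncorrelated with all the conditioning variables. The only Gaussian property then needed is that uncorrelated vectors are independent. No matrix inverse, Schur complement or conditional covariance is used. The causality matrix theorem, the test for binary data and the perturbation test for general quantizers each follow in a few lines. A lower bound involving the smallest singular value is also proved, with a corrected constant.

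## 1 Introduction

When two signals are recorded over time, one often wants to know whether the first carries information about the future of the second. Granger made this question precise, first through prediction errors [1] and later through conditional distributions [2]. If the signals come from remote sensors, the question may have to be answered from a few bits per sample.

Ahmadi, Nair and Weyer [3] (see also [4]) studied this problem for stationary Gaussian signals. Their analysis rests on one theorem, a rank criterion for the identity $P(X|Z,Y)=P(X|Z,W)$ [3, Theorem 2.1]. Their proof writes out both conditional means using inverse Schur complements, compares coefficients, and notes that the conditional covariances then agree. It next applies Guttman's rank additivity formula twice, and merges the two resulting conditions by a rank inequality for overlapping blocks.

A second proof can be assembled from earlier work. One ingredient is the intersection property of conditional independence. San Martín, Mouchart and Rolin [5] treat it for normal vectors, and its Hilbert space form is due to Florens and Mouchart [6] and Eichler [7]; see also [8, Lemma 2.2]. The other ingredient is Sullivant's rank test for Gaussian conditional independence [9, Proposition 2.7]. That test is itself proved through the conditional covariance formula and the rank of a Schur complement.

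The contributions of this note are as follows:

- The rank criterion is proved by one cycle of three implications (Theorem 2.1 and Appendix A). None of the formulas or results just listed is invoked. Sullivant's test comes out as a special case.
- The characterization of Granger causality in [3], and the two general theorems on quantized data, are deduced (Theorems 2.2, 3.1 and 4.1).
- The proof shows how far the nondegeneracy assumptions can be relaxed (Remarks 2.1 and 2.2), and it has a short quantitative version (Theorem 2.3).

The individual ideas are known. Comparing the two conditional means is also the first step in [3]. Locating a predictor in the intersection of two subspaces is the idea behind the intersection property [6,7]. Splitting off an independent residual is the textbook approach to Gaussian conditioning [10, Chapter 2]. The saving comes from identifying the rank condition directly with the existence of such a residual, which removes the block matrix calculations.

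Section 2 states the rank criterion and applies it to Granger causality. Sections 3 and 4 treat quantized signals, and Section 5 concludes. The proofs for Section 2 are in the appendices.

**Notation:** Random vectors are columns and may be empty. The vector obtained by stacking $Y,Z,W$ is $[Y\ Z\ W]$, and $\#Z$ is the dimension of $Z$. The cross-covariance matrix of $S$ and $T$ is $\Gamma_{S,T}$. We write $x_\ell^n=(x_\ell,\dots,x_n)$, which is empty if $\ell>n$, and $x^n=x_1^n$. Equalities between conditional distributions hold with probability one. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. If $M$ has no more rows than columns, $\sigma_{\min}(M)$ is the minimum of $\|uM\|$ over unit row vectors $u$. Theorem numbers in [3] refer to the arXiv version of June 2021.

## 2 Granger causality and the rank criterion

Let $x,z$ be scalar random processes indexed by $k=1,2,\dots$, and fix $m\ge1$. At time $k\ge m$, put
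$$\tilde x:=x^k_{k-m+1},\qquad \tilde z:=z^k_{k-m+1},\qquad z^*:=z^{k+1}_{k-m+1}.$$
The assumptions and definitions below are those of [3].

**Assumption 2.1 (Partial Markov property).** For all $k\ge m$, $P(z_{k+1}|x^k,z^k)=P(z_{k+1}|\tilde x,\tilde z)$.

**Definition 2.1.** We say that $x$ *does not Granger cause* $z$ if
$$P(z_{k+1}|\tilde x,\tilde z)=P(z_{k+1}|z^k)\quad\text{for all }k\ge m. \tag{1}$$
Otherwise $x$ *Granger causes* $z$.

For $k>m$, neither set of conditioning variables in (1) contains the other. The main theorem handles comparisons of this kind.

**Theorem 2.1** ([3, Theorem 2.1]). *Let $X,Y,Z,W$ be jointly Gaussian random vectors such that $V:=[Y\ Z\ W]$ has positive definite covariance. Put*
$$\Xi:=\begin{bmatrix}\Gamma_{X,V}\\ \Gamma_{Z,V}\end{bmatrix}=\begin{bmatrix}\Gamma_{X,Y}&\Gamma_{X,Z}&\Gamma_{X,W}\\ \Gamma_{Z,Y}&\Gamma_{Z,Z}&\Gamma_{Z,W}\end{bmatrix}.$$
*The following are equivalent:*

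1. $P(X|Z,Y)=P(X|Z,W)$.
2. $\operatorname{rank}\Xi=\#Z$.
3. $P(X|Z,Y)=P(X|Z,W)=P(X|Z)$.

**Proof.** See Appendix A.

**Remark 2.1.** Center all variables, and let $L(S)$ be the span in $L^2$ of the entries of $S$. Appendix A uses positive definiteness only through two of its consequences:
$$\Gamma_{Z,V}\text{ has independent rows},\qquad L(Z,Y)\cap L(Z,W)=L(Z). \tag{2}$$
The theorem therefore holds under (2).

The first condition holds whenever $\Gamma_{Z,Z}$ is nonsingular. It suffices for $2\Leftrightarrow3$, since under item 3 the common conditional mean is $E[X|Z]$, which is already linear in $Z$. The second condition is automatic when $W$ is empty, and this case gives the test of [9].

The second condition cannot be dropped in general. If a scalar $X$ lies in the intersection but not in $L(Z)$, both distributions in item 1 are the point mass at $X$, while item 3 fails because $E[X|Z]\ne X$.

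**Definition 2.2 (Causality matrix).** For jointly stationary $x,z$ and $m\le\ell\le k$, let
$$C(m,\ell):=\begin{bmatrix}\Gamma_{z^*,\tilde x}&\Gamma_{z^*,\tilde z}&\Gamma_{z^*,z^o}\end{bmatrix},\qquad z^o:=z^{k-m}_{k-\ell+1}.$$
This $(m+1)\times(m+\ell)$ matrix does not depend on $k$.

**Assumption 2.2.** The processes $x,z$ are jointly stationary and jointly Gaussian, Assumption 2.1 holds, and $[\tilde x\ \ z^k]$ has positive definite covariance for every $k\ge m$.

**Theorem 2.2** ([3, Theorem 2.2 and the remarks following it]). *Under Assumption 2.2:*

*(i) $x$ does not Granger cause $z$ if and only if $\operatorname{rank}C(m,k)=m$ for all $k\ge m$. The single condition $\operatorname{rank}C(m,m)=m$ is also equivalent.*

*(ii) If $x$ does not Granger cause $z$, then $P(z_{k+1}|z^k)=P(z_{k+1}|\tilde z)$ for all $k\ge m$.*

*(iii) At each $k\ge m$, $P(z_{k+1}|\tilde x,\tilde z)=P(z_{k+1}|\tilde z)$ implies $P(z_{k+1}|z^k)=P(z_{k+1}|\tilde z)$.*

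**Proof.** See Appendix B.

**Remark 2.2.** Theorem 2.2 remains true if the positive definiteness in Assumption 2.2 is required only of $\Gamma_{z^m,z^m}$. With the substitution of Appendix B, $W$ is empty at $k=m$. By Remark 2.1, (1) therefore still implies $\operatorname{rank}C(m,m)=m$. From this condition, the last paragraph of Appendix B, which also takes $W$ empty, gives item 3 of Theorem 2.1 at every $k$. Item 3 gives (1), the conclusion of (ii), and $\operatorname{rank}C(m,k)=m$. The proof of (iii) is unchanged.

### 2.1 The smallest singular value as a measure of causality

The implication $1\Rightarrow2$ of Theorem 2.1 has a quantitative form.

**Theorem 2.3.** *In Theorem 2.1, let $X$ be scalar and $Y$ nonempty. Put $Y':=Y-E[Y|Z]$, $W':=W-E[W|Z]$ and $\kappa:=\max\{\|\Gamma_{Y',Y'}\|,\|\Gamma_{W',W'}\|\}$. Then*
$$\operatorname{Var}\big(E[X|Z,Y]-E[X|Z,W]\big)\ \ge\ \frac{\lambda_{\min}(\Gamma_{V,V})}{\kappa^2}\,\sigma_{\min}^2(\Xi). \tag{3}$$

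**Proof.** See Appendix C.

**Remark 2.3.** In the June 2021 version of [3], Theorem 2.3 has the factor
$$\min\big\{\lambda^2_{\#Z+1}(\Gamma_{[Z\,Y],[Z\,Y]}),\ \lambda^2_{\#Z+1}(\Gamma_{[Z\,W],[Z\,W]})\big\}$$
in place of $\kappa^{-2}$, and that inequality can fail. Let $Y,Z,W$ be independent $\mathcal N(0,t)$ scalars and let $X=Y$. The variance and $\sigma_{\min}(\Xi)$ both equal $t$, so that inequality reads $t\ge t^5$, whereas (3) holds with equality. The cause is a missing reciprocal in the last display of [3, Appendix C]. Once it is restored, the argument there also leads to (3).

## 3 Binary measurements

Let $x^Q,z^Q$ be quantized versions of $x,z$, and let $C^Q(m,\ell)$ be the matrix of Definition 2.2 formed from their covariances. In this section the signals have zero mean and the quantizer is the sign function.

We recall the classical arcsine law [11] with its standard geometric proof. Let $w_1,w_2$ be centered and jointly Gaussian, with positive variances and correlation coefficient $\cos\theta$, where $\theta\in[0,\pi]$. After scaling, they are distributed as the inner products of a standard planar Gaussian vector with two unit vectors at angle $\theta$. By rotational invariance their signs differ with probability $\theta/\pi$. The signs thus have covariance $1-2\theta/\pi$, and
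$$\sin\Big(\frac\pi2\operatorname{Cov}(\operatorname{sgn}w_1,\operatorname{sgn}w_2)\Big)=\cos\theta. \tag{4}$$

**Theorem 3.1** ([3, Theorem 3.1]). *Let $x,z$ have zero mean and satisfy Assumption 2.2. Then $x$ does not Granger cause $z$ if and only if the matrix $\sin\big(\frac\pi2C^Q(m,m)\big)$, with the sine taken entrywise, is not of full rank.*

**Proof.** By (4), this matrix is $C(m,m)$ with covariances replaced by correlation coefficients. All entries of $z^*$ have the same variance, so the replacement only multiplies columns by positive numbers and preserves the rank. The matrix $C(m,m)$ has $m+1$ rows and contains the nonsingular block $\Gamma_{\tilde z,\tilde z}$. Its rank is therefore either $m$ or full. Now apply Theorem 2.2(i). ∎

## 4 General quantized measurements

Here the quantizers are arbitrary, provided their outputs have finite variance.

**Theorem 4.1** ([3, Theorem 4.2]). *Under Assumption 2.2, suppose that for some $q\ge m$,*
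$$\sigma_{\min}\big(C^Q(m,q)\big)>\big\|C^Q(m,q)-C(m,q)\big\|.$$
*Then $x$ Granger causes $z$.*

**Proof.** Drop the arguments $(m,q)$. If $x$ does not Granger cause $z$, Theorem 2.2(i) gives a unit row vector $u$ with $uC=0$. Then
$$\sigma_{\min}(C^Q)\le\|uC^Q\|=\|u(C^Q-C)\|\le\|C^Q-C\|,$$
contrary to the hypothesis. ∎

**Remark 4.1.** The conditions in [3] for non-uniform, uniform and high-resolution quantizers come from inserting estimates of $\|C^Q-C\|$ into this theorem. Those estimates do not involve the rank criterion and are not revisited here.

## 5 Conclusions

The three statements of the rank criterion all express one property: $X$ is a linear function of $Z$ plus a residual independent of $Y$, $Z$ and $W$. Working with that residual proves the criterion without computing any conditional covariance. It also shows that the causality matrix theorem needs nondegeneracy only of $m$ consecutive samples of $z$.

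## Appendix A. Proof of Theorem 2.1

Subtracting the means affects none of the three statements, so let all vectors be centered. We use one standard fact, which holds also for singular covariances:

> **(G)** Jointly Gaussian vectors that are uncorrelated are independent.

In particular, for any subvector $S$ of $V$, the conditional mean $E[X|S]$ is linear in $S$, and $X-E[X|S]$ is uncorrelated with $S$. To see this, let $MS$ be the entrywise orthogonal projection of $X$ onto the span of the entries of $S$. By (G), the centered vector $X-MS$ is independent of $S$, so $E[X|S]=MS$.

The $\#Z$ rows of $\Gamma_{Z,V}$ are linearly independent, being rows of the nonsingular matrix $\Gamma_{V,V}$. So item 2 holds exactly when $\Gamma_{X,V}=A\Gamma_{Z,V}$ for some matrix $A$, that is, when
$$X-AZ\ \text{ is uncorrelated with }V\text{ for some matrix }A. \tag{A.1}$$

**$1\Rightarrow2$.** Equal distributions have equal means, so put $U:=E[X|Z,Y]=E[X|Z,W]$. The entries of $V$ are linearly independent in $L^2$, so $U$ has only one expression as a linear function of $V$. The first formula for $U$ omits $W$ and the second omits $Y$. Hence $U=AZ$ for some $A$. The error $X-U$ is uncorrelated with $Z,Y$ by the first formula and with $W$ by the second. This is (A.1).

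**$2\Rightarrow3$.** By (A.1) and (G), $X=AZ+R$ with $R$ independent of $V$. Conditioning on $Z$, on $(Z,Y)$ or on $(Z,W)$ fixes $AZ$ and leaves the distribution of $R$ unchanged. In all three cases, the conditional distribution of $X$ is the distribution of $R$ translated by $AZ$.

**$3\Rightarrow1$.** This is immediate. ∎

## Appendix B. Proof of Theorem 2.2

For $k\ge m$, take $X=z_{k+1}$, $Y=\tilde x$, $Z=\tilde z$ and $W=z^{k-m}$. Item 1 of Theorem 2.1 is then (1) at time $k$, and $\Xi$ is $C(m,k)$ with its rows reordered. So $1\Leftrightarrow2$ gives the first sentence of (i), and $1\Rightarrow3$ gives (ii).

Under the hypothesis of (iii), Assumption 2.1 gives
$$P(z_{k+1}\in B\,|\,x^k,z^k)=P(z_{k+1}\in B\,|\,\tilde z)$$
for every Borel set $B$. Taking conditional expectations given $z^k$ proves (iii).

Finally, suppose that $\operatorname{rank}C(m,m)=m$. By stationarity, $C(m,m)=\Gamma_{z^*,[\tilde x\ \tilde z]}$ at every $k\ge m$. Theorem 2.1 with $W$ empty gives $P(z_{k+1}|\tilde x,\tilde z)=P(z_{k+1}|\tilde z)$. By (iii), both sides equal $P(z_{k+1}|z^k)$. Thus (1) holds, which completes (i). ∎

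## Appendix C. Proof of Theorem 2.3

Center all variables. The vectors $Y'$ and $W'$ are uncorrelated with $Z$, and differ from $Y$ and $W$ by linear functions of $Z$. Since conditional means are orthogonal projections (Appendix A), there are row vectors $a,b,c$ with
$$E[X|Z]=aZ,\qquad E[X|Z,Y]=aZ+bY',\qquad E[X|Z,W]=aZ+cW'.$$
The three prediction errors are uncorrelated with $Z$, $Y$ and $W$ respectively. Also $\Gamma_{Y',Y}=\Gamma_{Y',Y'}$ and $\Gamma_{W',W}=\Gamma_{W',W'}$. Hence
$$[\,1\ \ {-a}\,]\,\Xi=\Gamma_{X-aZ,\,V}=\begin{bmatrix}b\,\Gamma_{Y',Y'}&0&c\,\Gamma_{W',W'}\end{bmatrix}.$$
The vector $[\,1\ \ {-a}\,]$ has norm at least one, so
$$\sigma_{\min}^2(\Xi)\le\kappa^2\big(\|b\|^2+\|c\|^2\big).$$

The difference of the conditional means in (3) is $bY'-cW'$, which equals $[\,b\ \ d\ \ {-c}\,]V$ for some row vector $d$. Its variance is therefore at least $\lambda_{\min}(\Gamma_{V,V})\big(\|b\|^2+\|c\|^2\big)$. Combining the two bounds gives (3). ∎
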